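# Robust dynamic programming with slowly varying ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust dynamic programming (DP) is studied under two models of the adversary. A static adversary fixes the transition law once, and a dynamic adversary may reset it in every period. We study the models in between, where a hidden and adaptive adversary moves the transition law inside an arbitrary compact set at speed at most $\epsilon$. Assuming that the relative value functions are bounded, we determine the exact worst-case order of the long-run reward lost to this motion. For general sets the order is $\epsilon^{1/3}$, the rate known from non-stationary reinforcement learning. Our main result is that for convex sets it is $\epsilon^{1/2}$, and that this cannot be improved even if the transition law is revealed in every period. For convex sets and regenerative models the order is $(n\epsilon)^{2/3}$, where $n$ is the number of ambiguous state-action pairs. None of the bounds has a logarithmic factor, and a single policy attains all of them without knowing the set or the speed. The main tool is an upcrossing inequality for approximate null vectors of matrix-valued martingales.

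## 1 Introduction

The subject of this paper is sequential decision making when the transition law is ambiguous and changes over time. In robust DP (Iyengar, 2004; Nilim and El Ghaoui, 2005) the ambiguity is resolved by an adversary. The Bellman equation rests on Rectangularity, which lets the adversary make a fresh choice at every transition. The alternative is a static adversary, who chooses once.

If each state-action pair has its own independent set of conditional measures, the two adversaries give the same optimal discounted value. Often, however, one unknown quantity, such as a demand or a delay distribution, enters the transitions out of many states. The two values can then be far apart (Wiesemann et al., 2013).

In Appendix A of his paper, Iyengar (2004) suggests that the choice between the two models is a matter of time scales. He contrasts road networks, whose parameters can change between two visits to a node, with data networks, whose parameters change slowly by comparison. He also suggests that universal policies, in the spirit of Cover (1991), are the right response to a static adversary. Neither suggestion is developed there.

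We make the time scale a parameter. The adversary keeps the transition law in a compact set $\Theta$ and changes each transition probability by at most $\epsilon$ per period. The adversary sees the whole history, while the decision maker sees only states and actions. Let $G(\epsilon)$ be the long-run maximin reward per period. Then $G(0)$ is the static value and $G(1)$ is the value under Rectangularity. We prove that the worst-case order of $G(0)-G(\epsilon)$ is as follows.

| | bounded span | regenerative |
|---|---|---|
| arbitrary $\Theta$ | $\epsilon^{1/3}$ | $\epsilon^{1/3}$ |
| convex $\Theta$ | $\epsilon^{1/2}$ | $\epsilon^{2/3}$ |

The first column includes all communicating models of bounded diameter. The second row includes all models whose transition law depends affinely on shared parameters lying in convex confidence regions. We also find the dependence of the last entry on the number $n$ of ambiguous state-action pairs, namely $(n\epsilon)^{2/3}$. When these pairs share the time equally, $n\epsilon$ is the drift between two visits to a pair. This gives a quantitative form of Iyengar's criterion.

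Earlier work on robust DP concentrates on the two endpoints. Grand-Clément et al. (2024) characterize the sets for which the static problem can be solved by a Bellman equation. Suilen and Pérez (2026) show that the exact static problem is undecidable for general polytopes. Wang and Si (2026) prove that, under weak communication, the static average reward value is the smallest optimal gain over $\Theta$. This identifies $G(0)$ and is our starting point. Mannor et al. (2016) study a different restriction on the adversary, a budget on the number of deviations from a nominal model.

The closest quantitative results concern dynamic regret in non-stationary reinforcement learning (Ortner et al., 2019; Cheung et al., 2020; Wei and Luo, 2021). For a drift fixed in advance, the best of these bounds give a loss of order $\epsilon^{1/3}$ per period, up to logarithms. That order is optimal for regret even in a two-armed bandit whose means range over a square (Besbes et al., 2014). Regret bounds therefore cannot give the second row of the table. To our knowledge, no rate better than $\epsilon^{1/3}$ was known for the robust value.

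The role of convexity is the following. By the minimax theorem we may assume that the adversary is drawn from a known prior. If $\Theta$ is convex, the posterior mean of the transition law lies in $\Theta$, so its optimal gain is at least $G(0)$. The decision maker can thus treat the posterior mean as the true law, and pays only for revising the plan as the mean moves. The difficulty is that the relative value function need not be continuous in the transition law. We control the revisions with a potential built from the nuclear norm.

Section 2 formulates the model and reduces it to a Bayesian problem. Section 3 treats arbitrary sets, and Section 4 proves the main results for convex sets. Section 5 gives matching lower bounds, and Section 6 lists open questions. Appendix A constructs the universal policy.

## 2 Robust dynamic programming with a drifting adversary

The state set $\mathcal S$ and the action sets $\mathcal A(s)$ are finite. The reward in period $t$ is $r_t=r(s_t,a_t,s_{t+1})\in[0,1]$. A *transition law* $\theta$ assigns a probability measure $\theta(\cdot\mid s,a)$ on $\mathcal S$ to each state-action pair. We call $i=(s,a,s')$ an *entry*, write $\theta(i)=\theta(s'\mid s,a)$, and denote the set of entries by $\mathcal I$. The norm $\|\cdot\|$ is the maximum norm and $|\cdot|$ is the Euclidean norm.

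Let $\Theta$ be a nonempty compact set of transition laws. An entry is *ambiguous* if it is not constant on $\Theta$. Let $n$ be the number of state-action pairs that have an ambiguous entry, and let $k$ be the largest number of ambiguous entries of one pair. We assume $n\ge1$.

A policy chooses $a_t$, possibly at random, as a function of the history $h_t=(s_0,a_0,\dots,s_t)$. An *adversary of speed* $\epsilon$ chooses $\theta_0\in\Theta$ and then, for each $t\geq 0$, chooses $\theta_{t+1}\in\Theta$ as a function of $(h_t,a_t)$, subject to
$$\|\theta_{t+1}-\theta_t\|\le\epsilon .$$
The state $s_{t+1}$ is drawn from $\theta_{t+1}(\cdot\mid s_t,a_t)$. Speed $0$ is the static model. Speed $1$ is the Rectangular model with $\mathcal P(s,a)=\{\theta(\cdot\mid s,a):\theta\in\Theta\}$.

Fix weights $w_0\ge w_1\ge\dots\ge0$ that sum to one. The robust value is
$$V_\epsilon(s)=\sup_\pi\ \inf_\zeta\ \mathbf E_s^{\pi,\zeta}\Big[\sum_{t\ge0}w_tr_t\Big],$$
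where $\pi$ ranges over policies and $\zeta$ over adversaries of speed $\epsilon$. The weights $w_t=(1-\lambda)\lambda^t$ give the normalized discounted problem. The weights $w_t=1/N$ for $t<N$ give the finite horizon problem, whose value we write as $V^N_\epsilon$. Throughout,
$$\eta=\epsilon+w_0 .$$

The continuation of an adversary after any history is an adversary of the same speed. Since the decision maker can restart, $N\min_sV_\epsilon^N(s)$ is superadditive in $N$. Hence the long-run value
$$G(\epsilon)=\lim_{N\to\infty}\min_sV^N_\epsilon(s)=\sup_N\ \min_sV^N_\epsilon(s)$$
exists.

**Remark 1** *Suppose $\Theta=\prod_{s,a}\mathcal P(s,a)$ and rewards are discounted. The transition law that attains the infima in the robust Bellman equation holds every policy to the robust value. Thus $V_\epsilon$ does not depend on $\epsilon$, and the time scale matters only when state-action pairs share their ambiguity.*

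For $v:\mathcal S\to\mathbf R$ let $\mathrm{sp}(v)=\max v-\min v$ and
$$Q_\theta v(s,a)=\sum_{s'}\theta(s'\mid s,a)\big[r(s,a,s')+v(s')\big].$$
For any two transition laws,
$$|Q_\theta v(s,a)-Q_{\theta'}v(s,a)|\le(1+\mathrm{sp}(v))\sum_{s'}|\theta(s'\mid s,a)-\theta'(s'\mid s,a)|. \tag{1}$$

**Assumption 1 (Bounded span)** *There is a $D\ge1$ such that for every $\theta\in\Theta$ there are a number $g(\theta)$ and a function $v_\theta:\mathcal S\to[0,D]$ with*
$$g(\theta)+v_\theta(s)=\max_{a\in\mathcal A(s)}Q_\theta v_\theta(s,a),\qquad s\in\mathcal S. \tag{2}$$

This holds if every $\theta\in\Theta$ has diameter at most $D$ (Bartlett and Tewari, 2009). The number $g(\theta)\in[0,1]$ is the optimal gain. Let $d_\theta$ be a deterministic decision rule that attains the maxima in (2), and put
$$g_*=\inf_{\theta\in\Theta}g(\theta).$$

**Assumption 2 (Regeneration)** *There are a state $o$ and a number $\tau$ such that $\mathbf E[\min\{t\ge1:s_t=o\}]\le\tau$ for every initial state, every policy and every adversary of speed $1$.*

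Assumption 2 implies Assumption 1 with $D=\tau$. Indeed, each $\theta$ is then unichain, so (2) has a solution (Puterman, 1994, Section 8.4). Following $d_\theta$ until $o$ is reached shows that $v_\theta(s)-v_\theta(o)\in[-g(\theta)\tau,\,(1-g(\theta))\tau]$.

Summation by parts gives
$$\sum_tw_tr_t=\sum_{N\ge1}(w_{N-1}-w_N)\sum_{t<N}r_t, \tag{3}$$
where $\sum_N(w_{N-1}-w_N)=w_0$ and $\sum_NN(w_{N-1}-w_N)=1$. Against a fixed $\theta$, equation (2) bounds the expected $N$-period reward by $Ng(\theta)+D$. Therefore, under Assumption 1,
$$V_\epsilon(s)\le V_0(s)\le g_*+Dw_0. \tag{4}$$

Our task is to bound $V_\epsilon$ from below. A *prior* is a finitely supported probability measure on the adversaries of speed $\epsilon$. The following passage to a Bayesian problem is standard in online learning (e.g. Bubeck et al., 2015).

**Lemma 1 (Reduction to a prior)** *Fix the initial state $s$ and numbers $a,b$. Suppose that for every prior there is a deterministic policy such that $\mathbf E\sum_{t<N}r_t\ge N(g_*-a)-b$ for all $N$. Then $V_\epsilon(s)\ge g_*-a-bw_0$.*

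**Proof:** By (3), each prior admits a policy that earns at least $g_*-a-bw_0$.

The deterministic history dependent policies form a countable product of finite sets, so the set $X$ of probability measures on them is convex and weakly compact. The set $Y$ of priors is convex. The expected weighted reward is affine in each argument on $X\times Y$. It is continuous on $X$, because the tail sums of the weights tend to zero. Under these conditions $\max_X\inf_Y=\inf_Y\max_X$ (Fan, 1953).

Finally, each element of $X$ is equivalent to the randomized policy that draws $a_t$ from its conditional distribution given $h_t$. ■

In Sections 2–4 we now fix a prior and consider deterministic policies. Bayes' rule gives the posterior at each history that the prior allows, and this posterior does not depend on the policy. A policy may therefore be defined in terms of it. Write $\mathbf E_t=\mathbf E[\,\cdot\mid h_t]$ and set
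$$m_t=\mathbf E_t[\theta_t],\qquad \sigma_t(i)^2=\mathbf E_t\big[(\theta_t(i)-m_t(i))^2\big],$$
$$R_t^i(c)=\big(\mathbf E_t[(\theta_t(i)-c)^2]\big)^{1/2}=\sqrt{\sigma_t(i)^2+(m_t(i)-c)^2}.$$
Period $t$ is a *visit* to the entry $i=(s,a,s')$ if $(s_t,a_t)=(s,a)$.

**Lemma 2 (Motion of the posterior)** *For every deterministic policy and every entry $i$:*

*(a) $\|\mathbf E_t[m_{t+1}]-m_t\|\le\epsilon$.*

*(b) If $c$ is determined by $h_t$, then $\mathbf E_t[R^i_{t+1}(c)]\le R_t^i(c)+\epsilon$.*

*(c) $\mathbf E\sum_{t<N}\sigma_t(i)^3\,\mathbf 1(t\text{ is a visit to }i)\le\frac12(1+\epsilon N)$.*

**Proof:** Part (a) holds because $\mathbf E_t[m_{t+1}]=\mathbf E_t[\theta_{t+1}]$. For (b), the inequalities of Jensen and Minkowski give
$$\mathbf E_t[R^i_{t+1}(c)]\le\big(\mathbf E_t[(\theta_{t+1}(i)-c)^2]\big)^{1/2}\le R^i_t(c)+\epsilon.$$
Taking $c=m_t(i)$ shows that $\mathbf E_t[\sigma_{t+1}(i)]\le\sigma_t(i)+\epsilon$ in every period.

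Now let $t$ be a visit to $i=(s,a,s')$. Put $X=\theta_{t+1}(i)$ and $Y=\mathbf 1(s_{t+1}=s')$. Let $\bar x$ and $\bar\sigma$ be the mean and standard deviation of $X$ given $h_t$. Then $|\bar\sigma-\sigma_t(i)|\le\epsilon$. Given $h_t$, the variable $Y$ has mean $\bar x$, variance at most $1/4$, and covariance $\bar\sigma^2$ with $X$. The posterior mean minimizes the mean square error, so
$$\mathbf E_t[\sigma_{t+1}(i)^2]\le\mathbf E_t\big[(X-\bar x-4\bar\sigma^2(Y-\bar x))^2\big]\le\bar\sigma^2-4\bar\sigma^4 .$$
The function $x-2x^3$ is $1$-Lipschitz on $[0,1/2]$, and hence
$$\mathbf E_t[\sigma_{t+1}(i)]\le\bar\sigma-2\bar\sigma^3\le\sigma_t(i)-2\sigma_t(i)^3+\epsilon .$$
Summing over $t<N$ proves (c). ■

**Lemma 3 (Cost of revisions)** *Let $v_t:\mathcal S\to\mathbf R$ be determined by $h_t$, with $\mathrm{sp}(v_t)\le D'$. Then every deterministic policy satisfies*
$$\mathbf E\sum_{t<N}r_t\ \ge\ \mathbf E\sum_{t<N}\big[Q_{m_t}v_t(s_t,a_t)-v_t(s_t)\big]-k(1+D')\epsilon N-\mathbf E[Z_N],$$
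*where*
$$Z_N=v_{N-1}(s_N)-v_0(s_0)+\sum_{t=1}^{N-1}\big[v_{t-1}(s_t)-v_t(s_t)\big].$$

**Proof:** Given $h_t$, the state $s_{t+1}$ has distribution $\mathbf E_t[\theta_{t+1}](\cdot\mid s_t,a_t)$. This differs from $m_t(\cdot\mid s_t,a_t)$ in at most $k$ entries, and by at most $\epsilon$ in each. By (1),
$$\mathbf E_t[r_t+v_t(s_{t+1})]\ge Q_{m_t}v_t(s_t,a_t)-k(1+D')\epsilon.$$
Sum over $t$ and note that $Z_N=\sum_{t<N}[v_t(s_{t+1})-v_t(s_t)]$. ■

Below, $C$ denotes a constant that depends only on $D$ and the numbers of states and actions. Its value may change from line to line.

## 3 Arbitrary sets of transition laws

If $\Theta$ is not convex, $m_t$ may lie outside it. The decision maker then plans with a nearby element of $\Theta$ and pays for the distance.

**Theorem 1 (Arbitrary sets)** *Under Assumption 1, $V_\epsilon(s)\ge g_*-C\eta^{1/3}$ for all $s$.*

**Proof:** We may assume $\eta\le1$. Put $\rho=\eta^{1/3}$ and
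$$\Lambda_t(\theta)=\sum_{i\in\mathcal I}\log\Big(1+\frac{R^i_t(\theta(i))}{\rho}\Big).$$
Let $\hat\theta_0$ minimize $\Lambda_0$ over $\Theta$. For $t\ge1$, keep $\hat\theta_t=\hat\theta_{t-1}$ if $\Lambda_t(\hat\theta_{t-1})\le\min_\Theta\Lambda_t+1$, and otherwise let $\hat\theta_t$ minimize $\Lambda_t$. Play $a_t=d_{\hat\theta_t}(s_t)$ and put $v_t=v_{\hat\theta_t}$.

Concavity and Lemma 2(b) give $\mathbf E_t[\Lambda_{t+1}(\hat\theta_t)]\le\Lambda_t(\hat\theta_t)+|\mathcal I|\epsilon/\rho$. Moreover $0\le\Lambda_t\le|\mathcal I|/\rho$, and each change of $\hat\theta$ lowers $\Lambda_t$ by at least $1$. The expected number of changes before period $N$ is therefore at most $|\mathcal I|(1+\epsilon N)/\rho$. It follows that $\mathbf E[Z_N]\le C(1+\epsilon N)/\rho$.

If $\theta$ is drawn from the posterior distribution of $\theta_t$, then $R^i_t(\theta(i))^2$ has mean $2\sigma_t(i)^2$. By Jensen's inequality,
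$$\min_\Theta\Lambda_t\le\sum_i\log\big(1+\sigma_t(i)/\rho\big)+|\mathcal I|/2 .$$
The $i$th term of $\Lambda_t(\hat\theta_t)$ is at least $\log(1+\sigma_t(i)/\rho)$, so it exceeds that quantity by at most $1+|\mathcal I|/2$. Since $\sigma\le\rho+\sigma^3/\rho^2$ for all $\sigma\ge0$,
$$|\hat\theta_t(i)-m_t(i)|\le C(\rho+\sigma_t(i))\le C\big(\rho+\sigma_t(i)^3/\rho^2\big).$$

Now (1), (2) and Lemma 2(c) show that the first term on the right in Lemma 3 is at least $Ng_*-CN\rho-C(1+\epsilon N)/\rho^2$. Lemma 1 gives $V_\epsilon(s)\ge g_*-C(\rho+\eta/\rho^2)$. ■

The exponent in Theorem 1 is that of Ortner et al. (2019) and Wei and Luo (2021), whose bounds have much better dependence on the size of the model. We include the proof because it allows an adaptive adversary and loses no logarithm.

## 4 Convex sets of transition laws

In this section $\Theta$ is convex, so $m_t\in\Theta$. By Lemma 2(a), $m_t$ is a bounded martingale up to a drift of $\epsilon$ per period. Measuring a loss by the variation of a posterior martingale is an idea of Aumann and Maschler (1995).

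A direct use of this idea does not improve on Theorem 1. Suppose that we solve (2) again whenever $m_t$ has moved by $\rho$. Lemma 2(a) bounds the long-run quadratic variation of $m_t$ by $O(\epsilon)$ per period, which allows $O(\epsilon/\rho^2)$ revisions per period. Each revision can cost $D$. The resulting bound $\rho+\epsilon/\rho^2$ is again at least of order $\epsilon^{1/3}$.

However, by Doob's upcrossing inequality, a scalar process of this kind crosses any *fixed* interval of length $\rho$ only $O(\epsilon/\rho)$ times per period. We need a version of this fact for solutions of linear systems that may be singular.

### 4.1 Tracking an approximate null vector

The nuclear norm $\|B\|_*$ of a matrix is the sum of its singular values. It equals the maximum of $\langle U,B\rangle=\mathrm{tr}(U^TB)$ over matrices $U$ of operator norm at most one. For a unit vector $z$ define
$$\Delta(B,z)=\|B\|_*-\|B(I-zz^T)\|_* .$$

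**Lemma 4** *Let $B$ be a matrix, $z$ a unit vector and $\delta>0$.*

*(a) $0\le\Delta(B,z)\le|Bz|$.*

*(b) If $\Delta(B,z)\le\Delta(B,z')+\delta|z'-z|$ for every unit vector $z'$, then $|Bz|\le\Delta(B,z)+\delta$.*

**Proof:** Put $f=Bz$ and $W=B(I-zz^T)$, so that $B=W+fz^T$. The triangle inequality gives $\Delta(B,z)\le\|fz^T\|_*=|f|$.

Let $U$ be obtained from a singular value decomposition of $W$ by replacing each nonzero singular value by $1$. Then $Uz=0$ and $\langle U,B\rangle=\|W\|_*$. Write $f=f_1+f_2$, where $f_1=UU^Tf$ is the projection of $f$ on the range of $W$.

Suppose $f_2\neq0$. Since $U^Tf_2=0$ and $Uz=0$, the matrix $U+f_2z^T/|f_2|$ has operator norm one. Its inner product with $B$ is $\|W\|_*+|f_2|$. Hence
$$|f_2|\le\Delta(B,z).$$
If $f_2=0$, the same inequality follows by using $U$ itself. This completes (a).

For (b) it remains to show that $|f_1|\le\delta$. Assume $f_1\ne0$ and let $e=U^Tf/|U^Tf|$. This unit vector is orthogonal to $z$, and $e^TU^Tf=|f_1|$. For $z'=z\cos\phi-e\sin\phi$ with small $\phi>0$,
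$$\|B(I-z'z'^T)\|_*\ \ge\ \langle U,B\rangle-(Uz')^TBz'\ =\ \|W\|_*+\phi|f_1|+O(\phi^2).$$
Since $|z'-z|\le\phi$, the hypothesis gives $\phi|f_1|+O(\phi^2)\le\delta\phi$. Let $\phi\to0$. ■

**Lemma 5 (Null vector tracking)** *Let $\{B_j\}$ be a finite family of affine maps from the convex set $\Theta$ to matrices of a common size. Suppose that for all $\theta,\theta'\in\Theta$*
$$\sum_j\|B_j(\theta)\|_*\le L,\qquad\sum_j\|B_j(\theta)-B_j(\theta')\|_*\le L\|\theta-\theta'\|,\qquad\min_j\min_{|z|=1}|B_j(\theta)z|\le\delta,$$
*where $\delta>0$. Then one can choose an index $j_t$ and a unit vector $z_t$ as functions of $m_0,\dots,m_t$ so that, for every adapted $\Theta$-valued process with $\|\mathbf E_t[m_{t+1}]-m_t\|\le\epsilon$,*
$$|B_{j_t}(m_t)z_t|\le4\delta\quad\text{for all }t,\qquad\mathbf E\sum_{t=1}^{N-1}|z_t-z_{t-1}|\le\frac{L(1+\epsilon N)}{\delta}\quad\text{for all }N .$$

**Proof:** Fix any unit vector $z_{-1}$. Let $(j_t,z_t)$ minimize
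$$\Delta(B_j(m_t),z)+\delta|z-z_{t-1}| \tag{5}$$
over all $j$ and all unit vectors $z$. By the triangle inequality,
$$\Delta(B_{j_t}(m_t),z_t)\le\Delta(B_j(m_t),z)+\delta|z-z_t|\qquad\text{for all }j,z. \tag{6}$$
Choose $(j,z)$ with $|B_j(m_t)z|\le\delta$. Then (6) and Lemma 4(a) give $\Delta(B_{j_t}(m_t),z_t)\le3\delta$. With $j=j_t$, inequality (6) is the hypothesis of Lemma 4(b). Hence $|B_{j_t}(m_t)z_t|\le4\delta$.

To bound the movement, define
$$\Psi(\theta;j,z)=\sum_{j'}\|B_{j'}(\theta)\|_*-\Delta(B_j(\theta),z)=\sum_{j'\ne j}\|B_{j'}(\theta)\|_*+\|B_j(\theta)(I-zz^T)\|_* .$$
The second expression shows that $\Psi$ takes values in $[0,L]$, and that it is convex and $L$-Lipschitz in $\theta$. Comparing $(j_t,z_t)$ with $(j_{t-1},z_{t-1})$ in (5) gives
$$\delta|z_t-z_{t-1}|\le\Psi(m_t;j_t,z_t)-\Psi(m_t;j_{t-1},z_{t-1}).$$
Jensen's inequality and the bound on the drift give
$$\mathbf E_{t-1}\big[\Psi(m_t;j_{t-1},z_{t-1})\big]\ge\Psi(m_{t-1};j_{t-1},z_{t-1})-L\epsilon .$$
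Combine these two inequalities, take expectations and sum over $1\le t<N$. The terms $\mathbf E[\Psi(m_t;j_t,z_t)]$ telescope to at most $L$. ■

The penalized minimization (5) is the device behind Ekeland's (1974) variational principle. Note that Lemma 5 needs no lower bound on the nonzero singular values of the matrices.

### 4.2 Models with bounded span

**Theorem 2 (Convex sets)** *If $\Theta$ is convex and Assumption 1 holds, then $V_\epsilon(s)\ge g_*-C\eta^{1/2}$ for all $s$.*

**Proof:** We may assume $\eta\le1$. We construct matrices such that every approximate null vector certifies a gain of almost $g_*$. Put
$$\rho=\eta^{1/2},\qquad\beta=\frac1{16\sqrt{|\mathcal S|}},\qquad M=16D\sqrt{|\mathcal S|}.$$
Let $\gamma_l=\rho(1+\beta)^l$, where $l$ ranges over the nonnegative integers with $\gamma_l\le2$, and let $c_l=g_*-\rho+\gamma_l$.

For a deterministic decision rule $d$, let $P^d_\theta$ be its transition matrix under $\theta$ and $r^d_\theta$ its vector of expected one-period rewards. Both are affine in $\theta$. Define $B_{d,l}(\theta)$ by its action on $z=(\alpha,y)\in\mathbf R\times\mathbf R^{\mathcal S}$:
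$$B_{d,l}(\theta)z=\begin{pmatrix}\dfrac{\rho}{\gamma_l}\Big[\alpha\,(r^d_\theta-c_l\mathbf 1)+M(P^d_\theta-I)y\Big]\\[2mm]\rho\,y\end{pmatrix}. \tag{7}$$

We first check the hypotheses of Lemma 5. Since $c_l\in[0,3]$ and $\rho\le2\rho/\gamma_l$, the nuclear norm of $B_{d,l}(\theta)$ and its Lipschitz constant are both at most $C\rho/\gamma_l$. Since $\sum_l\rho/\gamma_l\le(1+\beta)/\beta$, the first two hypotheses hold with $L\le C$, independently of $\rho$.

Given $\theta\in\Theta$, the number $g(\theta)-g_*+\rho$ lies in $[\rho,2]$. So there is an $l$ with $0\le g(\theta)-c_l\le\beta\gamma_l$. Take $d=d_\theta$ and $z=(1,v_\theta/M)$. By (2), the bracket in (7) equals $(g(\theta)-c_l)\mathbf 1$. Therefore
$$|B_{d,l}(\theta)z|\le\rho\beta\sqrt{|\mathcal S|}+\rho D\sqrt{|\mathcal S|}/M=\rho/8 .$$
As $|z|\ge1$, the third hypothesis holds with $\delta=\rho/8$.

Apply the rule of Lemma 5 to the posterior means. It produces $d_t$, $l_t$ and $z_t=(\alpha_t,y_t)$, all determined by $h_t$, with $|B_{d_t,l_t}(m_t)z_t|\le\rho/2$. Play $a_t=d_t(s_t)$.

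The lower block of (7) gives $|y_t|\le1/2$, so $|\alpha_t|\ge\sqrt3/2$. Put $v_t=My_t/\alpha_t$, so that $\|v_t\|\le M$. The upper block gives
$$\big\|r^{d_t}_{m_t}-c_{l_t}\mathbf 1+(P^{d_t}_{m_t}-I)v_t\big\|\le\frac{\gamma_{l_t}}{2|\alpha_t|}\le\gamma_{l_t}.$$
Since $c_l-\gamma_l=g_*-\rho$ for every $l$, it follows that
$$Q_{m_t}v_t(s_t,a_t)-v_t(s_t)\ge g_*-\rho . \tag{8}$$

Next, the identity
$$\frac{y}{\alpha}-\frac{y'}{\alpha'}=\frac{y-y'}{\alpha}+\frac{(\alpha'-\alpha)y'}{\alpha\alpha'}$$
shows that $\|v_t-v_{t-1}\|\le2M|z_t-z_{t-1}|$. By Lemma 2(a) and Lemma 5,
$$\mathbf E[Z_N]\le2M+\frac{16ML(1+\epsilon N)}{\rho}. \tag{9}$$

Substituting (8) and (9) in Lemma 3, with $D'=2M$, yields
$$\mathbf E\sum_{t<N}r_t\ge N(g_*-\rho)-C(1+\epsilon N)/\rho.$$
Lemma 1 gives $V_\epsilon(s)\ge g_*-\rho-C\eta/\rho$. ■

The square root also appears in online convex optimization with a moving comparator (Zinkevich, 2003). There the decisions do not affect a state, and revising them is free. Here the cost of revisions is the main term, and Lemma 5 is what controls it.

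### 4.3 Regenerative models

Under Assumption 2, revisions made at the state $o$ are free. The remaining cost is the motion of the posterior mean between two returns to $o$.

**Theorem 3 (Convex sets with regeneration)** *If $\Theta$ is convex and Assumption 2 holds, then for all $s$*
$$V_\epsilon(s)\ge g_*-10\,\tau^2k\,(n\eta)^{2/3}.$$

**Proof:** We may assume $n\eta\le1$. Put $\rho=(n\eta)^{1/3}$. Call $t$ a *planning time* if $t=0$ or $s_t=o$, and let $\ell(t)$ be the last planning time not after $t$. Put $\hat\theta_t=m_{\ell(t)}$, play $a_t=d_{\hat\theta_t}(s_t)$, and let $v_t=v_{\hat\theta_t}-v_{\hat\theta_t}(o)$.

Then $v_{t-1}(s_t)=v_t(s_t)$ for all $t\ge1$, so $Z_N\le2\tau$. By (1), (2) and Lemma 3,
$$\mathbf E\sum_{t<N}r_t\ge Ng_*-2\tau k\epsilon N-2\tau-2\tau\sum_iE_i, \tag{10}$$
where $i$ ranges over the ambiguous entries and
$$E_i=\mathbf E\sum_{t<N}|m_t(i)-m_{\ell(t)}(i)|\,\mathbf 1(t\text{ is a visit to }i).$$

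Fix $i$ and write $\sigma_t=\sigma_t(i)$. Call a period *marked* if it is a planning time or a visit to $i$. Let $\mu_t$ be the value of $m(i)$ at the last marked period not after $t$. Put $J_0=\Gamma_0=0$ and, for $t\ge1$,
$$J_t=|\mu_t-\mu_{t-1}|,\qquad\Gamma_t=R^i_t(\mu_{t-1})-R^i_t(\mu_t).$$
Both vanish at unmarked periods. At a marked period $\mu_t=m_t(i)$, so in all cases $\Gamma_t=\sqrt{\sigma_t^2+J_t^2}-\sigma_t\ge0$. Lemma 2(b) gives
$$\mathbf E_{t-1}[R^i_t(\mu_t)+\Gamma_t]\le R^i_{t-1}(\mu_{t-1})+\epsilon,$$
and hence $\mathbf E\sum_{t<N}\Gamma_t\le1+\epsilon N$.

From $J_t^2=\Gamma_t^2+2\sigma_t\Gamma_t$ and $\sigma_t\le\rho+\sigma_t^3/\rho^2$ we get
$$J_t\le\Gamma_t+\sqrt{2\sigma_t\Gamma_t}\le\frac{2\Gamma_t}{\rho}+\frac{\rho\sigma_t}{2}\le\frac{2\Gamma_t}{\rho}+\frac{\rho^2}{2}+\frac{\sigma_t^3}{2\rho}. \tag{11}$$

At a visit $t$, the difference $|m_t(i)-m_{\ell(t)}(i)|$ is at most the sum of $J_u$ over the visits $u$ with $\ell(t)<u\le t$. A given $J_u$ is counted at most once for each period from $u$ until the next planning time after $u$. Given $h_u$, the expected number of these periods is at most $\tau$.

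Let $N_i$ be the expected number of visits to $i$ before period $N$. By (11) and Lemma 2(c),
$$E_i\le\tau\,\mathbf E\sum_{u<N}J_u\mathbf 1(u\text{ is a visit to }i)\le\tau\Big(\rho^2N_i+\frac{3(1+\epsilon N)}{\rho}\Big).$$

There are at most $nk$ ambiguous entries, and $\sum_iN_i\le kN$. Thus (10) and Lemma 1 give
$$g_*-V_\epsilon(s)\le2\tau k\eta+2\tau^2k\Big(\rho^2+\frac{3n\eta}{\rho}\Big)\le10\,\tau^2k\rho^2 .\qquad■$$

The exponent $2/3$ is the familiar one for the mean square error in tracking a drifting parameter (e.g. Baby and Wang, 2021). Theorem 3 says that, with convexity and regeneration, the robust decision maker pays only the square of the tracking error.

**Corollary 1** *Under Assumption 1, $G(0)=g_*$ and $0\le G(0)-G(\epsilon)\le C\epsilon^{1/3}$. If $\Theta$ is convex, the upper bound improves to $C\epsilon^{1/2}$. If Assumption 2 holds as well, it improves to $10\tau^2k(n\epsilon)^{2/3}$.*

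**Proof:** Use the finite horizon weights in (4) and in Theorems 1–3, and let $N\to\infty$. ■

## 5 Matching lower bounds

### 5.1 Regenerative models

**Theorem 4** *For every integer $K\ge1$ there are two models that satisfy Assumption 2 with $\tau=4$, $k=2$ and $n\le6K$, and have the following properties for all $0<\epsilon\le\min\{1/8,1/K\}$.*

*(a) In the first, $\Theta$ is a polytope and $G(0)-G(\epsilon)\ge2^{-13}(K\epsilon)^{2/3}$.*

*(b) In the second, $G(0)-G(\epsilon)\ge2^{-10}(K\epsilon)^{1/3}$.*

**Proof:** The process runs in cycles of four periods.

1. From $o$ it moves to a uniformly chosen state $j\in\{1,\dots,K\}$.
2. At $j$ the decision maker picks $a\in\{1,2\}$. The process moves to $(j,a,\xi)$, where $\xi=\pm1$, with probability $(1+\xi p_{ja})/2$.
3. From $(j,a,\xi)$ it moves to the state *win* with probability $(1+\xi q_{ja})/2$, and otherwise to the state *lose*.
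4. From either of these it returns to $o$.

The reward is $1$ on entering *win* and $0$ otherwise. Given $j$ and $a$, a cycle earns $(1+p_{ja}q_{ja})/2$ in expectation.

The parameters are $(x_j,y_j)\in[0,1/2]^2$ for $j=1,\dots,K$. In both models $q_{j1}=y_j$ and $q_{j2}=x_j$. In model (a), $p_{j1}=x_j-y_j$ and $p_{j2}=y_j-x_j$. In model (b), $p_{j1}=p_{j2}=-1/2$ and we impose $x_jy_j=0$. In both models $\max_ap_{ja}q_{ja}\ge0$, with equality at the origin. Hence $G(0)=g_*=1/8$.

Let $H=\lfloor(K/\epsilon^2)^{1/3}/4\rfloor$. Then $H\ge1$ and $(K\epsilon)^{1/3}/8\le\epsilon H\le1/4$. Start at $o$ and divide time into blocks of $2H$ cycles. For each block the adversary draws independent uniform labels $b_j\in\{1,2\}$. In cycle $c=0,\dots,2H-1$ of the block it puts $\delta_c=\epsilon\min\{c,2H-c\}$ and uses
$$(x_j,y_j)=(\delta_c,0)\ \text{ if }b_j=1,\qquad(x_j,y_j)=(0,\delta_c)\ \text{ if }b_j=2 .$$
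This is a mixture of adversaries of speed $\epsilon$. Action $b_j$ earns $1/2$ in the cycle. The other action earns $1/2-\delta_c^2/2$ in model (a), and $1/2-\delta_c/4$ in model (b).

Fix a policy and an index $j$. Condition on the history before the block and on the other labels, and compare the distributions of the block under $b_j=1$ and $b_j=2$. They differ only in cycles that select $j$. In such a cycle the probabilities in step 2 differ by at most $\delta_c$, and those in step 3 by $\delta_c/2$. All of them lie in $[1/4,3/4]$, where the relative entropy between two Bernoulli distributions is at most $16/3$ times the squared difference of their means.

By the chain rule, the relative entropy between the two distributions of the block is at most
$$2H\cdot\frac1K\cdot\frac{20}{3}(\epsilon H)^2\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. The selection of $j$ in a cycle is independent of the past and of the labels. So, given that $j$ is selected in cycle $c$, the policy picks the wrong action with probability at least $1/4$.

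The mean of $\delta_c$ over a block is $\epsilon H/2$, and so the mean of $\delta_c^2$ is at least $(\epsilon H)^2/4$. The expected reward per period over each block is therefore at most $1/8-(\epsilon H)^2/128$ in model (a), and at most $1/8-\epsilon H/128$ in model (b). The lower bound on $\epsilon H$ completes the proof. ■

Part (b) adapts the bandit lower bound of Besbes et al. (2014). Part (a) and Theorem 3 show that, for bounded $\tau$ and $k$, the worst-case loss has order $(n\epsilon)^{2/3}$ jointly in $n$ and $\epsilon$. The static model is thus accurate when $n\epsilon$ is small, and it can be wrong by a constant when $n\epsilon$ is of order one.

Model (a) also shows that history dependence is necessary. Against a stationary policy, a static adversary can put each $(x_j,y_j)$ at $(1/2,0)$ or $(0,1/2)$ so that the wrong action has probability at least $1/2$. The policy then loses at least $1/64$ per period.

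### 5.2 Models with bounded span

**Theorem 5** *There is a communicating model with four states and two actions in which $\Theta$ is a triangle, Assumption 1 holds with $D=1$, and*
$$G(0)-G(\epsilon)\ge\sqrt\epsilon/6\qquad\text{for }0<\epsilon\le1/16 .$$
*The bound remains valid if the decision maker observes the transition law in every period.*

**Proof:** The states are the pairs $(\xi,b)$ with $\xi=\pm1$ and $b\in\{0,1\}$. The reward is the second coordinate of the next state. The action *switch* leads from $(\xi,b)$ to $(-\xi,0)$. The action *stay* leads to
$$(\xi,1),\quad(\xi,0),\quad(-\xi,1),\quad(-\xi,0)$$
with respective probabilities
$$\frac{1-p}{2}+\xi x,\qquad\frac{1-p}{2}-\xi x,\qquad\frac p2,\qquad\frac p2 .$$
The parameters range over the triangle $0\le p\le1/4$, $|x|\le p/2$.

Equation (2) holds with $g=1/2$ and $v(\xi,b)=1/4+\xi x/(2p)\in[0,1/2]$, where we take $v\equiv1/4$ if $p=0$. Hence $G(0)=1/2$.

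Write $s_t=(\xi_t,b_t)$. The adversary fixes $p=\sqrt\epsilon$, starts at $x_0=0$, and sets
$$x_{t+1}=(1-p)x_t-p^2\xi_t/2 .$$
Then $|x_t|\le p/2$ and $|x_{t+1}-x_t|\le p^2=\epsilon$.

Let $\kappa=1-(1-p)(1-2p)$, which lies in $[5p/2,3p]$, and put $U_t=\xi_tx_{t+1}/\kappa$. Thus $|U_t|\le1/5$. Under *stay*, we have $\mathbf E_t[\xi_{t+1}]=(1-2p)\xi_t$, and so
$$\mathbf E_t[r_t]=\frac12+\kappa U_t,\qquad\mathbf E_t[U_{t+1}]=(1-\kappa)U_t-\frac{p^2}{2\kappa}.$$
Consequently
$$\mathbf E_t[r_t+U_{t+1}-U_t]\le\frac12-\frac p6 .$$
Under *switch* the left side is at most $2/5$, so the same inequality holds. Every policy therefore earns at most $N(1/2-p/6)+2/5$ in $N$ periods.

This adversary is a fixed function of the observed history. Revealing its choices gives the decision maker no further information. ■

## 6 Conclusion

We have studied a family of robust DPs that joins the static and the dynamic models through a speed limit on the adversary. The worst-case long-run cost of a speed $\epsilon$ has order $\epsilon^{1/3}$ for general sets, $\epsilon^{1/2}$ for convex sets, and $\epsilon^{2/3}$ for convex sets with regeneration. As $\epsilon\to0$, the reward given up by assuming Rectangularity tends to the whole gap $G(0)-G(1)$.

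Several questions remain. The constant in Theorem 3 is polynomial, but the constant in Theorem 2 involves a sum over all decision rules and is exponential in $|\mathcal S|$. We do not know whether this is necessary. Our policies come from the minimax theorem, and we do not give an efficient way to compute them. Finally, the exponents are sharp over each class of models, but an individual model may have a smaller loss, and we make no claim that the dependence on $w_0$ is optimal.

## A A universal policy

The policies of Sections 3 and 4 depend on $\Theta$ and $\epsilon$. In the long run this knowledge is unnecessary, because a promised reward can be checked against the reward received. The construction follows the idea of trying strategies over long phases in a reactive environment (de Farias and Megiddo, 2006).

**Theorem 6 (Universal policy)** *There is a policy, depending only on the states, actions and rewards, with the following property. For every compact $\Theta$, every $\epsilon$, every initial state and every adversary of speed $\epsilon$ in $\Theta$,*
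$$\liminf_{N\to\infty}\frac1N\sum_{t<N}r_t\ge G(\epsilon)\qquad\text{almost surely.}$$

**Proof:** A *candidate* is a triple $(N,\pi,c)$, where $\pi$ is an $N$-period policy with rational probabilities and $c\in[0,1]$ is a rational *promise*. Enumerate the candidates, with repetitions if needed, so that the $q$th has $N\le q$.

Phase $q$ lasts $q^6$ periods. During this phase, try the first $q$ candidates in decreasing order of their promises. To try $(N,\pi,c)$, run $\pi$ repeatedly in rounds of $N$ periods, restarting it in each round. Its *shortfall* is $c$ times the number of periods it has been used in this phase, minus the reward collected in those periods. Discard the candidate when its shortfall at the end of a round exceeds $q^4$. If all $q$ candidates are discarded, act arbitrarily until the phase ends.

Now fix $\Theta$, $\epsilon$ and a rational $c$ with $0\le c<G(\epsilon)$. If there is no such $c$, the claim is trivial. By the definition of $G$, some candidate $(N,\pi,c)$ earns at least $Nc$ in expectation from every state against every adversary of speed $\epsilon$.

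While this candidate is tried, its shortfall is a supermartingale whose increments lie in an interval of length $N$. There are at most $q^6$ rounds in phase $q$. By the maximal Azuma–Hoeffding inequality, it is discarded in that phase with probability at most $\exp(-2q^2/N^2)$. By the Borel–Cantelli lemma, it is almost surely discarded in only finitely many phases.

In all sufficiently late phases, every candidate that is used therefore promises at least $c$. Each has a shortfall of at most $q^4+q$, so the phase earns at least $cq^6-q^5-q^2$. The length of a phase is a vanishing fraction of the time elapsed before it. Hence the limit inferior of the average reward is at least $c$. Let $c$ increase to $G(\epsilon)$ along the rationals. ■
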